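# Approximating the roots of time varying regression functions from below: the exact rate exponent for Gaussian covariates

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Suppose that at time $n$ we choose a level $X_n$ and observe, with error, the value at $X_n$ of an unknown regression function $M_n$ with root $\theta_n$. We want $X_n-\theta_n$ to tend to zero quickly. In the dosage problem of Eichhorn and Zacks [8] a level above the root is harmful, so we also want the *overshoots* $X_n>\theta_n$ to occur only finitely often. Anbar [1] achieved this for a fixed root by adding a correction to the Robbins–Monro procedure. Isogai [9] treated time varying regression functions that lie between two straight lines through their roots, under a drift condition which forces $\theta_n$ to converge. In both papers a correction of order $(n^{-1}\log\log n)^{1/2}$ is proposed, which is the order of the error of the uncorrected procedure.

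Roots that keep moving were studied by Dupač [7], by Ruppert [14], who let the root depend on an observed covariate, and more recently in [3] and [10]. These works put no condition on the sign of the error. Wu and Santhanam [16] gave a qualitative theory of prediction with finitely many errors. In linear bandits, an unknown linear safety constraint can be respected without changing the exponent of the regret [12]. One might therefore expect that a root which can be approximated at some rate can be approximated from below at nearly the same rate.

We show that this is false for nonlinear regression functions, and we determine the loss exactly for Gaussian covariates. Let $\theta_n=\langle\beta,Z_n\rangle$, where the $Z_n$ are observed independent standard Gaussian sequences. The unknown $\beta$ lies in a known compact convex set $B\subset\ell_2$ whose metric entropy has order $a\in(0,\infty)$. Assume that $K_1\le M_n(x)/(x-\theta_n)\le K_2$ with known positive constants, and that the errors are martingale differences with bounded conditional variances. If overshoots are unrestricted, the supremum of the exponents $r$ for which $X_n-\theta_n=O(n^{-r})$ can be guaranteed almost surely (a.s.) is $1/(2+a)$, the value familiar from Yang and Barron [17]. If only finitely many overshoots are allowed, we prove that the supremum is

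$$\frac{4K_1K_2}{(K_1+K_2)^2}\cdot\frac1{2+a}.$$

Thus the slope bounds, which ordinarily affect only constants, enter the exponent. We also find the exponent when $O(n^\nu)$ overshoots are allowed up to time $n$, for every $\nu\in[0,1]$. The lower bounds hold for all procedures, already with normal errors. The procedure giving the upper bounds is explicit, but it is not computationally efficient. Finally, outside the Gaussian model the loss can be total: we give a convex class of nonrandom roots that can be approximated at a polynomial rate but cannot be approximated from below at all.

Several of our tools have precedents. Lemma 2.1 combines defensive forecasting [15], in a form close to that used for set-valued models by Appel and Kosoy [2], with an inequality of Catoni [5]. Lemma 2.4 is a tail version of the principle that most projections of a diffuse measure are nearly normal [6]; a related estimate on the sphere appears in [11].

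Section 2 describes the model and the procedure and contains four lemmas. The theorems are stated and proved in Section 3.

## 2. Preliminaries and auxiliary results

Let $\mu$ be the law on $R^\infty$ of a sequence of independent standard normal variables, and let $\|\cdot\|_p$ be the norm of $L^p(\mu)$. For $b\in\ell_2$ put $\ell_b(z)=\langle b,z\rangle=\sum b_jz_j$, with value $0$ where the series diverges. This function is odd and has law $N(0,\|b\|^2)$. We write $x^\pm$ for the positive and negative parts of $x$, and $[x]_A$ for the point of $[-A,A]$ nearest to $x$.

Let $B\subset\ell_2$ be compact. Let $\mathcal N(\varepsilon)$ be the least number of closed balls of radius $\varepsilon$, centred in $B$, that cover $B$. The *entropy order* of $B$ is

$$a=\limsup_{\varepsilon\to0}\frac{\log(1+\log\mathcal N(\varepsilon))}{\log(1/\varepsilon)}.$$

A *procedure* chooses $X_n$ as a Borel function of $Z_1,\dots,Z_n$, $y_1,\dots,y_{n-1}$ and possibly a randomizing variable. The latter is $\mathcal F_0$-measurable and $(Z_n,y_n)$ is $\mathcal F_n$-measurable, for some filtration $\{\mathcal F_n\}$.

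**Assumption.** (i) $Z_n$ has law $\mu$ and is independent of $\mathcal F_{n-1}$. For some unknown $\beta\in B$ we have $\theta_n=\theta(Z_n)$, where $\theta=\ell_\beta$.

(ii) The unknown regression functions are Borel and satisfy, with known $0<K_1\le K_2<\infty$,

$$M_n(x,z)=Q_n(x,z)(x-\theta(z)),\qquad K_1\le Q_n(x,z)\le K_2. \tag{2.1}$$

(iii) $y_n=M_n(X_n,Z_n)+v_n$, where $E[v_n\mid\mathcal F_{n-1},Z_n]=0$ and $E[v_n^2\mid\mathcal F_{n-1},Z_n]\le\sigma^2$ for some unknown finite $\sigma$.

Condition (2.1) is (2.3.1)–(2.3.2) of [9] with constant bounds. For $0\le\nu\le1$ put

$$V_n=\#\{k\le n:X_k>\theta_k\},\qquad c=\frac{K_2-K_1}{K_2+K_1},\qquad \gamma=1-c^2(1-\nu). \tag{2.2}$$

The letter $C$ denotes positive constants which may change from line to line.

We use two classical inequalities. For $0<\rho<1$ let

$$T_\rho f(z)=\int f\big(\rho z+\sqrt{1-\rho^2}\,z'\big)\,\mu(dz').$$

This operator is positive, contracts $L^1(\mu)$, and satisfies $T_\rho\ell_b=\rho\ell_b$. Nelson's theorem [13] states that for $p>1$

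$$\|T_\rho f\|_p\le\|f\|_{p'},\qquad p'=1+\rho^2(p-1). \tag{2.3}$$

Next, if $\psi$ is an $L$-Lipschitz function of a finite-dimensional standard normal vector, then ([4], Theorems 5.5 and 5.6)

$$Ee^{\psi-E\psi}\le e^{L^2/2},\qquad P(|\psi-E\psi|>1)\le2e^{-1/(2L^2)}. \tag{2.4}$$

**The procedure.** Let $a<\infty$ and $0<r<\gamma/(2+a)$. Then $1-r(2+a)>c^2(1-\nu)$. Since $p'/p\to\rho^2$ as $p\to\infty$, we can choose $a'>a$, $\rho\in(c,1)$ and $p>2$ such that

$$\omega p/p'>1-\nu,\qquad\text{where }\omega=1-r(2+a')>0. \tag{2.5}$$

Next choose $\tau>0$ and $\lambda<1$ such that

$$\lambda_0=(c+3\tau K_2/K_1)/\rho<\lambda. \tag{2.6}$$

Put $g_i=\lambda^i$, $n_i=\lceil g_i^{-1/r}\rceil$ and $q_i=n_i^{-\omega}$, so that $q_i\asymp g_i^{-2-a'}/n_i$. Let $B_i\subset B$ be a smallest $(g_i/i^2)$-net of $B$. We call a quantity *negligible* if it is $O(e^{-i^2/C})$. Such a quantity is eventually smaller than every fixed power of $g_i$.

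Stage $i$ consists of $n_i$ consecutive observations, taken at the levels $X_n=f_i(Z_n)$. Here $f_1=0$, and $|f_i|\le i$ for all $i$. The rule $f_{i+1}$ is computed in two steps.

*Step 1.* For $b\in B_i$ define the compact interval

$$J_b(z)=\{Q(t-f_i(z)):\ K_1\le Q\le K_2,\ |t-[\ell_b(z)]_i|\le g_i/i\}\subset[-3K_2i,3K_2i].$$

Let $u+d_b(z,u)$ be the point of $J_b(z)$ nearest to $u$. Start with the weights $w_0(b)=1$. For $k=1,\dots,n_i$ let $u_k(z)$ be the smallest $u\in[-3K_2i,3K_2i]$ such that

$$\sum_{b\in B_i}w_{k-1}(b)\,d_b(z,u)\exp\{-d_b(z,u)^2/(2i^3)\}=0. \tag{2.7}$$

Such a $u$ exists, because the left side is continuous in $u$, nonnegative at the left endpoint and nonpositive at the right one. If $(Z,y)$ is the $k$th observation of the stage, put

$$w_k(b)=w_{k-1}(b)\,(1+x+x^2/2)\,e^{-d^2/(2i^3)}, \tag{2.8}$$

where $d=d_b(Z,u_k(Z))$ and $x=i^{-3}d\,(-y-u_k(Z))$. At the end of the stage put

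$$m_i=n_i^{-1}\sum_{k=1}^{n_i}u_k,\qquad s_i=g_i+\|m_i\|_1/K_1.$$

*Step 2.* Put $L=f_i+\min(m_i/K_1,m_i/K_2)$, $U=f_i+\max(m_i/K_1,m_i/K_2)$, and

$$h(z)=\frac{K_2L(z)-K_1U(-z)}{K_1+K_2}. \tag{2.9}$$

Let $\hat b$ be the first minimizer of $\|h-\ell_b\|_1$ in a fixed ordering of $B_i$. Define

$$f^*=\ell_{\hat b}+\rho^{-1}\big(T_\rho[h-\ell_{\hat b}]_{is_i}-2\tau s_i\big),\qquad f_{i+1}=[f^*]_{i+1}. \tag{2.10}$$

The proofs will show that (2.9) multiplies the mean error by about $c$. The smoothing in (2.10) gives back a factor $1/\rho$, and in exchange it raises the overshoot probability to the power $p/p'$.

Let $G_i=\theta-f_i$. Write $m_i=\bar Q_iG_i+e_i$, where $\bar Q_i(z)\in[K_1,K_2]$ is chosen to minimize $|e_i(z)|$.

**LEMMA 2.1.** *With probability one, for all large $i$,*

$$\|e_i\|_1\le Cg_i/i\qquad\text{and}\qquad\mu(|e_i|>3K_2g_i/i)\le q_i. \tag{2.1.1}$$

PROOF. Take $b^*\in B_i$ with $\|b^*-\beta\|\le g_i/i^2$, and let

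$$\Gamma=\{z:|\theta(z)|\le i,\ |\theta(z)-\ell_{b^*}(z)|\le g_i/i\}.$$

Then $\mu(\Gamma^c)$ is negligible.

Consider the $k$th observation $(Z,y)$ of the stage. Condition on the past and on $Z$, and suppose that $Z\in\Gamma$. By (2.1), the conditional mean $\bar y$ of $-y$ lies in $J_{b^*}(Z)$. For large $i$ the conditional second moment of $-y-u_k(Z)$ is at most $\sigma^2+36K_2^2i^2\le i^3/2$, and $d^2\le i^3$. In the notation of (2.8), therefore,

$$Ex=i^{-3}d\,(\bar y-u_k(Z)),\qquad Ex^2/2\le d^2/(4i^3).$$

When (2.8) is summed over $b$, the terms $Ex$ cancel by (2.7). Hence $E\sum_bw_k(b)\le\sum_bw_{k-1}(b)$.

For $b=b^*$ we have $d(\bar y-u_k(Z))\ge d^2$, because $\bar y\in J_{b^*}(Z)$. Also $(1+x+x^2/2)^{-1}\le1-x+x^2/2$ for every real $x$. Thus

$$E\frac{w_{k-1}(b^*)}{w_k(b^*)}\le e^{d^2/(2i^3)}\Big(1-\frac{3d^2}{4i^3}\Big)\le e^{-d^2/(4i^3)}\le1-\frac{d^2}{8i^3}.$$

Let $D_k(z)=d_{b^*}(z,u_k(z))$. Let $\chi_k$ be the indicator that the first $k$ covariates of the stage lie in $\Gamma$. Integrating the last two bounds over $Z$, we see that

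$$\chi_k\sum_bw_k(b)\qquad\text{and}\qquad\frac{\chi_k}{w_k(b^*)}\exp\Big\{\frac1{8i^3}\sum_{l\le k}\|D_l\|_2^2\Big\}$$

are supermartingales, starting from $\#B_i$ and $1$. Apply Markov's inequality to each and multiply. Outside an event of probability at most $2i^{-2}+n_i\mu(\Gamma^c)$ we get

$$\sum_{k\le n_i}\|D_k\|_2^2\le8i^3(\log\#B_i+4\log i).$$

By the Borel–Cantelli lemma this holds a.s. for all large $i$.

Let $D(z)$ be the distance from $m_i(z)$ to $J_{b^*}(z)$. By convexity $\|D\|_2^2\le n_i^{-1}\sum\|D_k\|_2^2$. Since $\log\#B_i\le g_i^{-a-o(1)}$ and $a<a'$, this gives $\|D\|_2^2=o(q_ig_i^2/i^2)$. On $\Gamma$ we have $|e_i|\le D+2K_2g_i/i$, and everywhere $|e_i|\le K_2(4i+|\theta|)$. The Chebyshev and Schwarz inequalities now yield (2.1.1). ∎

**LEMMA 2.2.** *If $i$ is large and (2.1.1) holds, then*

$$\|G_i\|_1\le s_i\le(K_2/K_1)\|G_i\|_1+2g_i, \tag{2.2.1}$$

$$\|G_{i+1}\|_1\le\rho^{-1}\{c\|G_i\|_1+(K_2/K_1)\|G_i^-\|_1+3\tau s_i\}, \tag{2.2.2}$$

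$$\|G_{i+1}^-\|_1\le Ciq_is_i,\qquad\mu(G_{i+1}<0)\le Ci^pq_i^{p/p'}, \tag{2.2.3}$$

*and $\mu(|G_{i+1}|>Cis_i)$ is negligible.*

PROOF. We omit the subscript $i$. Relation (2.2.1) follows from $m=\bar QG+e$ and $\|e\|_1=o(g)$.

Define $L^0,U^0,h^0$ like $L,U,h$, with $\bar QG$ in place of $m$. Then $L^0\le\theta\le U^0$, and both $|L-L^0|$ and $|U-U^0|$ are at most $|e|/K_1$. Since $\theta$ is odd,

$$(\theta-h^0)(z)=\frac{K_2(\theta-L^0)(z)+K_1(U^0-\theta)(-z)}{K_1+K_2}\ge0.$$

In the integral of this function we may replace $-z$ by $z$. Where $G\ge0$, the unknown slope then cancels:

$$K_2(\theta-L^0)+K_1(U^0-\theta)=(K_2-\bar Q)G+(\bar Q-K_1)G=(K_2-K_1)G.$$

Where $G<0$ we use $U^0-L^0\le(K_2/K_1)|G|$. Together with (2.1.1) and $s\ge g$, these facts give

$$\|\theta-h\|_1\le c\|G\|_1+(K_2/K_1)\|G^-\|_1+o(s),\qquad\mu(h>\theta+\tau s)\le2q. \tag{2.2.4}$$

In particular $\|\theta-h\|_1\le Cs$. By the choice of $\hat b$,

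$$(2/\pi)^{1/2}\|\hat b-\beta\|=\|\ell_{\hat b}-\theta\|_1\le2\|h-\theta\|_1+g\le Cs.$$

Put $R=(|\theta-\ell_{\hat b}|-is)^+$. By the normal tail bound, $\mu(R>0)$ and $\|R\|_p/s$ are negligible.

Let $\tilde h=\ell_{\hat b}+[h-\ell_{\hat b}]_{is}$. Then

$$|\tilde h-\theta|\le\min(|h-\theta|,2is)+R, \tag{2.2.5}$$

and $\tilde h$ lies between $h$ and $\theta$ wherever $R=0$. So the function $\varphi=(\tilde h-\theta-\tau s)^+$ vanishes off a set of measure at most $3q$, and it is bounded by $2is+R$. Hence

$$\|\varphi\|_1\le Cisq,\qquad\|\varphi\|_{p'}\le Cisq^{1/p'}.$$

Since $T_\rho\ell_b=\rho\ell_b$,

$$f^*-\theta=\rho^{-1}\{T_\rho(\tilde h-\theta)-2\tau s\}\le\rho^{-1}(T_\rho\varphi-\tau s). \tag{2.2.6}$$

The equality gives $\|f^*-\theta\|_1\le\rho^{-1}(\|h-\theta\|_1+2\tau s+o(s))$. The inequality gives $\|(f^*-\theta)^+\|_1\le Cisq$ and, by (2.3),

$$\mu(f^*>\theta)\le(\tau s)^{-p}\|T_\rho\varphi\|_p^p\le(\tau s)^{-p}\|\varphi\|_{p'}^p\le Ci^pq^{p/p'}.$$

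Moreover $|f^*-\theta|\le Cis$ wherever $R=0$, by (2.10).

Finally, $f_{i+1}$ lies between $f^*$ and $\theta$ wherever $|\theta|\le i$, and $\mu(|\theta|>i)$ is negligible. Everywhere, replacing $f^*$ by $f_{i+1}$ increases $|f^*-\theta|$ and $(f^*-\theta)^+$ by at most $(|\theta|-i)^+$, whose integral is negligible. In view of (2.2.4), all the assertions follow. ∎

The next two lemmas serve the lower bound. For large $H$ put

$$\eta=(\log H)^{-3},\qquad I=H\eta^2/128.$$

Call a finite set $F\subset\ell_2$, with uniform distribution $\pi$, *$H$-spread* if $\#F\le e^H$, $1-\eta^2\le\|\Delta\|^2\le1$ for all $\Delta\in F$, and

$$\pi(\langle\Delta,u\rangle\ge\eta)\le2e^{-4I}\qquad\text{for every unit vector }u. \tag{2.11}$$

**LEMMA 2.3.** *Let $0<a_0<a$. For arbitrarily large $H$ there are $t\asymp H^{-1/a_0}$, $b_0\in\ell_2$ and an $H$-spread set $F$ such that $b_0+tF\subset B$.*

PROOF. Consider subsets of $B$ that lie in a ball of radius $2\varepsilon$ and have mutual distances greater than $\varepsilon$. Suppose that for all small $\varepsilon$ each of them had fewer than $\exp(\varepsilon^{-a_0})$ points. Then $\mathcal N(\varepsilon)\le\mathcal N(2\varepsilon)\exp(\varepsilon^{-a_0})$, and iteration gives $\log\mathcal N(\varepsilon)=O(\varepsilon^{-a_0})$. This contradicts $a_0<a$. So for arbitrarily small $\varepsilon$ there is such a subset $A_0$ with exactly $\lceil\exp(\varepsilon^{-a_0})\rceil=:e^H$ points.

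Let $\operatorname{rad}A$ be the radius of the smallest ball containing $A$. Choose a nonempty $A\subset A_0$ maximizing

$$\log\#A-H(\operatorname{rad}A)^2/(8\varepsilon^2).$$

The value at $A_0$ is at least $H/2$. Hence $\#A\ge2$, and $t=\operatorname{rad}A$ lies in $[\varepsilon/2,2\varepsilon]$. Let $b_0$ be the centre of the smallest ball containing $A$, and put $F'=(A-b_0)/t$.

By maximality, a ball of squared radius $1-\eta^2$ contains at most a fraction $\exp\{-H\eta^2t^2/(8\varepsilon^2)\}\le e^{-4I}$ of $F'$. This applies to $\{\Delta\in F':\langle\Delta,u\rangle\ge\eta\}$, because $\|\Delta-\eta u\|^2\le1-\eta^2$ on that set. It also applies to $\{\Delta\in F':\|\Delta\|^2<1-\eta^2\}$. Deleting the latter set removes less than half of $F'$ and leaves the required $F$. ∎

**LEMMA 2.4.** *Let $H$ be large, let $F$ be $H$-spread, and let $\pi'\le e^{2I}\pi$ be a probability measure on $F$. Regard $\xi=\langle\Delta,z\rangle$ as a random variable under $\pi'$. For all $z$ outside a set of $\mu$-measure at most $\exp\{-(\log H)^3\}$, and all $0\le x\le\frac12\log H$,*

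$$\min\{\pi'(\xi>x),\,\pi'(\xi<-x)\}\ge e^{-x^2/2-C(1+x)}, \tag{2.4.1}$$

$$\int_{|\xi|>x}\xi^2\,d\pi'\le e^{-x^2/2+C(1+x)}, \tag{2.4.2}$$

*where $C$ is an absolute constant.*

PROOF. We may treat $z$ as a standard normal vector in the linear span of $F$. For integers $|k|\le\log H$ put $\psi_k(z)=\log\int e^{k\xi}d\pi'$. Let $\pi'_k$ be the probability measure proportional to $e^{k\xi}\pi'$. Consider the closed convex set

$$D=\{z:\max_{\Delta\in F}|\langle\Delta,z\rangle|\le3\sqrt H\}.$$

The maximum here exceeds $2\sqrt H$ with probability at most $2e^{-H}$. Hence $z\in D$ with probability at least $1-2e^{-H}$, and the same holds for $z+k\Delta$ when $\Delta\in F$.

For $z\in D$ we have $\pi'_k\le e^{2I+6|k|\sqrt H}\pi\le e^{3I}\pi$. By (2.11), for every unit vector $u$,

$$\int\langle\Delta,u\rangle\,d\pi'_k\le\eta+2e^{-I}\le2\eta.$$

Since $\nabla\psi_k=k\int\Delta\,d\pi'_k$, the function $\psi_k$ is $2(\log H)^{-2}$-Lipschitz on $D$. Compose it with the nearest point projection onto $D$, and let $\bar\psi_k$ be the mean of the resulting Lipschitz function. By (2.4), $E[e^{\psi_k};D]$ lies between $\frac12e^{\bar\psi_k-1}$ and $e^{\bar\psi_k+1}$. On the other hand,

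$$E[e^{\psi_k};D]=\int e^{k^2\|\Delta\|^2/2}P(z+k\Delta\in D)\,\pi'(d\Delta)\in\big[\tfrac12e^{k^2/2},\,e^{k^2/2}\big].$$

Therefore $|\bar\psi_k-k^2/2|\le2$. Using (2.4) again, we obtain, outside a set of the stated measure,

$$|\psi_k(z)-k^2/2|\le3\qquad\text{for all integers }|k|\le\log H. \tag{2.4.3}$$

Fix such a $z$, and take the integer $k\in(x+8,x+9]$. By (2.4.3), $\int e^{\pm(\xi-k)}d\pi'_k\le e^{13/2}$. So $\pi'_k(|\xi-k|>8)\le2e^{-3/2}<\frac12$, and

$$\pi'(\xi>x)\ge\pi'(|\xi-k|\le8)\ge\tfrac12\exp\{k^2/2-3-k(k+8)\}.$$

The same argument applies to $-\xi$, which proves (2.4.1).

For (2.4.2) take $k=\lfloor x\rfloor$ and use $\xi^2\le e^{|\xi|}$. The integral is at most

$$e^{-kx}\int e^{(k+1)|\xi|}d\pi'\le2\exp\{3+(k+1)^2/2-kx\},$$

which has the required form. ∎

## 3. Results

The first theorem gives the performance of the procedure of Section 2.

**THEOREM 3.1.** *Let $B$ be compact with $a<\infty$. Let $0\le\nu\le1$ and $0<r<\gamma/(2+a)$. Under the Assumption, the procedure (2.7)–(2.10) satisfies*

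$$V_n=O(n^\nu)\qquad\text{and}\qquad X_n-\theta_n=O(n^{-r}\log n)\qquad a.s.$$

*In particular, for $\nu=0$ there are a.s. only finitely many overshoots.*

PROOF. By Lemma 2.1, the conclusions of Lemma 2.2 hold a.s. for all large $i$. Put $x_i=\|G_i\|_1/g_i$. By (2.2.3), $\|G_i^-\|_1=o(s_{i-1})$. Hence (2.2.1), (2.2.2) and (2.6) give

$$x_{i+1}\le(\lambda_0/\lambda)x_i+o(1)\,x_{i-1}+C.$$

As $\lambda_0<\lambda$, the sequence $x_i$ is bounded. Thus $s_i=O(g_i)$ a.s.

We now use the fact that an adapted series of nonnegative terms converges a.s. on the event where the series of its conditional expectations converges.

By Lemma 2.2, the conditional expected number of times in stage $i+1$ at which $|X_n-\theta_n|>Cis_i$ is negligible. So there are a.s. only finitely many such times in all. Since $n\asymp g_i^{-1/r}$ in stage $i+1$, the error bound follows.

Let $V^{(i)}$ be the number of overshoots in stage $i$. By (2.2.3), the conditional expectation of $V^{(i+1)}/n_{i+1}^\nu$ is eventually at most $Ci^pn_i^{1-\nu-\omega p/p'}$. This is summable by (2.5). Hence $\sum V^{(i)}/n_i^\nu<\infty$ a.s., which implies $V_n=O(n^\nu)$. ∎

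The second theorem shows that no procedure has a better exponent.

**THEOREM 3.2.** *Let $B$ be compact and convex with $0<a<\infty$. Let $0\le\nu\le1$ and $r>\gamma/(2+a)$. Let the $v_n$ be independent standard normal variables, independent of the covariates and of the randomization. Then for every procedure there are $\beta\in B$ and regression functions satisfying (2.1) such that*

$$P\{V_n=O(n^\nu)\ \text{and}\ X_n-\theta_n=O(n^{-r})\}=0.$$

*The functions $M_n(\cdot,z)$ can be taken continuous and piecewise linear, with all slopes in $[K_1,K_2]$.*

PROOF. We choose the parameters at random and show that the probability is zero on average.

*Construction.* Choose $a_0\in(0,a)$ and $\varepsilon>0$ with $r(2+a_0)>\gamma+3\varepsilon$. Take $H_j,t_j,b_j,F_j$ from Lemma 2.3, let $N_0\ge0$ be any integer, and put

$$\delta_j=2^{-j}t_j,\qquad N_j=\lfloor(H_j/t_j^2)^{1/(\gamma+3\varepsilon)}\rfloor\qquad(j\ge1).$$

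Then $\log N_j\asymp\log H_j$, and $t_jN_j^r\to\infty$ as $H_j\to\infty$. We let $H_j$ increase so fast that

$$H_j\ge2^j,\qquad N_{j-1}\le\log N_j,\qquad\delta_jN_j^r\to\infty. \tag{3.2.1}$$

Let the $\Delta_j$ be independent and uniform on $F_j$, and put $\beta=\sum_{j\ge1}2^{-j}(b_j+t_j\Delta_j)$. This point belongs to $B$, since $B$ is compact and convex. Let

$$\alpha=K_1(1+c)=K_2(1-c),\qquad\theta^{(j)}=\theta-\delta_j\ell_{\Delta_j}.$$

Put $M_n(x,z)=K_1(x-\theta(z))$ for $n\le N_0$. For $N_{j-1}<n\le N_j$ put

$$M_n(x,z)=\operatorname{median}\{K_1(x-\theta(z)),\ \alpha(x-\theta^{(j)}(z)),\ K_2(x-\theta(z))\}. \tag{3.2.2}$$

These functions satisfy (2.1) and have the stated form.

Fix a large $j$, condition on all $\Delta_l$ with $l\ne j$, and omit the subscript $j$. All estimates below are uniform in the conditioning values. Let $M_n^0$ be obtained from $M_n$ by replacing $\Delta$ with $0$, and let $P_0$ be the corresponding law of the observations. Put

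$$\xi_n=\langle\Delta,Z_n\rangle,\qquad x_n=(\theta^{(j)}(Z_n)-X_n)/\delta,\qquad d_n=(M_n-M_n^0)(X_n,Z_n).$$

Then $\theta_n-X_n=\delta(x_n+\xi_n)$, and $x_n$ is a function of $X_n$ and $Z_n$ that does not involve $\Delta$. We always have $|d_n|\le K_2\delta|\xi_n|$.

Suppose that $N_{j-1}<n\le N$, $x_n\ge0$ and $|\xi_n|\le cx_n$. Then $K_1(x_n+\xi_n)\le\alpha x_n\le K_2(x_n+\xi_n)$, so the median in (3.2.2) is the second entry, and $d_n=0$. With $x_n^*=\min(x_n^+,\sqrt{2\log N})$ we therefore have

$$d_n^2\le K_2^2\delta^2\xi_n^2\,1\{|\xi_n|>cx_n^*\}\qquad(N_{j-1}<n\le N). \tag{3.2.3}$$

*Stopping.* Let $\mathcal G_n$ be generated by the randomization and the first $n$ pairs $(Z_k,y_k)$. Let $\Lambda_n(\Delta)$ be the likelihood ratio on $\mathcal G_n$ of the parameter $\Delta$ with respect to $P_0$. Let $T=T(\Delta)$ be the first $n\le N$ at which one of the following holds, with $T=\infty$ if there is none:

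(a) $V_n\ge N^{\nu+\varepsilon}$;

(b) $n>N/2$ and $|X_n-\theta_n|\ge\delta$;

(c) $\Lambda_n(\Delta)>e^I$.

Put $W_n=\int\Lambda_n(\Delta)1\{T(\Delta)>n\}\,\pi(d\Delta)$. Let $S$ be the first $n\le N$ with $W_n<e^{-I}$, again with $S=\infty$ if there is none. Since $S$ is a stopping time for $\{\mathcal G_n\}$,

$$P(S\le N,\ T>S)=E_0[W_S;\,S\le N]\le e^{-I}. \tag{3.2.4}$$

Let $A_n=\{T\ge n,\ S\ge n\}$. By Bayes' formula, the law of $\Delta$ given $\mathcal G_{n-1}$ and the event $A_n$ is

$$\pi_n=W_{n-1}^{-1}\,\Lambda_{n-1}\,1\{T>n-1\}\,\pi\le e^{2I}\pi.$$

The covariate $Z_n$ is independent of $(\Delta,\mathcal G_{n-1})$. So $\pi_n$ remains the conditional law when $Z_n$, and with it $x_n$, is also given. Call $Z_n$ *good* if (2.4.3) holds for $\pi_n$ at $z=Z_n$. Then (2.4.1) and (2.4.2) hold for good $Z_n$. Given $A_n$, the probability that $Z_n$ is not good is at most $\exp\{-(\log H)^3\}$.

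*Information against overshoots.* Let $p_n=\pi_n(\xi_n<-x_n)$ be the conditional probability of an overshoot. By (a),

$$E\sum_{n\le N}1_{A_n}p_n=E\sum_{n\le N}1_{A_n}1\{X_n>\theta_n\}\le N^{\nu+\varepsilon}+1. \tag{3.2.5}$$

For good $Z_n$ we have

$$p_n+1/N\ge\exp\{-(x_n^*)^2/2-C(1+x_n^*)\}.$$

Indeed, this follows from (2.4.1) if $x_n\le\sqrt{2\log N}$, and the term $1/N$ suffices otherwise. Comparing with (2.4.2) at the point $cx_n^*$, we get

$$\int_{|\xi_n|>cx_n^*}\xi_n^2\,d\pi_n\le e^{C\sqrt{\log N}}\,(p_n+1/N)^{c^2}. \tag{3.2.6}$$

By Jensen's inequality and (3.2.5),

$$E\sum_{n\le N}1_{A_n}(p_n+1/N)^{c^2}\le N^{1-c^2}(N^{\nu+\varepsilon}+2)^{c^2}\le3N^{\gamma+\varepsilon}. \tag{3.2.7}$$

Put $T'=\min(T,S,N)$. As the errors are standard normal,

$$E\log\Lambda_{T'}(\Delta)=\tfrac12E\sum_{n\le N}1_{A_n}d_n^2.$$

The times $n\le N_{j-1}$ contribute at most $C\delta^2\log N$. The covariates that are not good contribute $o(\delta^2)$, by the Schwarz inequality and $E\xi_n^4\le3$. The remaining terms are covered by (3.2.3), (3.2.6) and (3.2.7). Hence, for large $j$,

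$$E\log\Lambda_{T'}(\Delta)\le\delta^2N^{\gamma+\varepsilon+o(1)}\le HN^{-2\varepsilon+o(1)}\le IN^{-\varepsilon}.$$

Since $E(\log\Lambda_{T'})^-\le E\Lambda_{T'}^{-1}\le1$, Markov's inequality gives

$$P(\Lambda_{T'}(\Delta)>e^I)\le N^{-\varepsilon}+1/I. \tag{3.2.8}$$

*Conclusion.* For good $Z_n$, (2.4.1) with $x=1$ shows that $\pi_n(|x_n+\xi_n|\ge1)\ge e^{-C}$, whatever the sign of $x_n$. So by (b), for $N/2<n\le N$,

$$P(T=n)\ge\tfrac12e^{-C}P(A_n)\ge\tfrac12e^{-C}P(A_N).$$

Summing over $n$ gives $P(A_N)\le C/N$.

Outside $A_N$ and the events in (3.2.4) and (3.2.8), we have $T'=T\le N$, and (c) fails at time $T$. Thus (a) or (b) occurs by time $N$, except with probability at most

$$C/N+e^{-I}+N^{-\varepsilon}+1/I.$$

These bounds are summable in $j$ by (3.2.1). So a.s., for every large $j$, either $V_{N_j}\ge N_j^{\nu+\varepsilon}$, or $|X_n-\theta_n|\ge\delta_j$ for some $n\in(N_j/2,N_j]$. Since $\delta_jN_j^r\to\infty$, the event in the theorem has probability zero. By Fubini's theorem the same is true for some fixed sequence $\{\Delta_j\}$. ∎

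Call $r$ *attainable with $O(n^\nu)$ overshoots* if a single procedure gives $V_n=O(n^\nu)$ and $X_n-\theta_n=O(n^{-r})$ a.s. whenever the Assumption holds. The value $\nu=1$ imposes no restriction, and $\nu=0$ means approximation from below.

**COROLLARY 3.3.** *Let $B$ be compact and convex with $0<a<\infty$. The supremum of the exponents attainable with $O(n^\nu)$ overshoots is*

$$r^*(\nu)=\frac1{2+a}\Big\{\nu+(1-\nu)\frac{4K_1K_2}{(K_1+K_2)^2}\Big\},\qquad0\le\nu\le1.$$

*If $K_2$ in (2.1) is replaced by numbers $K_{n2}\ge K_1$ tending to infinity, however slowly, then no positive exponent is attainable from below.*

PROOF. The expression in braces equals $\gamma$. The first assertion follows from Theorems 3.1 and 3.2, the logarithm being absorbed by a slight change of $r$. For the second, given $r>0$, choose $K_2$ so large that $r^*(0)<r$. In the proof of Theorem 3.2 take $N_0$ such that $K_{n2}\ge K_2$ for all $n>N_0$. ∎

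Slowly increasing bounds $K_{n2}$ are permitted in Lemma 2.3 of [9]. We make no claim about the boundary value $r=r^*(\nu)$, nor about optimality when $a=0$.

**EXAMPLE.** Let $B=\{b:\sum j^{2s}b_j^2\le1\}$ with $s>0$. Then $\log\mathcal N(\varepsilon)\asymp\varepsilon^{-1/s}$ (see [17]), so $a=1/s$ and $r^*(1)=s/(2s+1)$. For $s=1$ the unrestricted exponent is $1/3$, whatever the slope bounds. From below it is $1/3$ if $K_2=K_1$, $1/4$ if $K_2=3K_1$, and $3/25$ if $K_2=9K_1$.

We turn finally to nonrandom roots. There are now no covariates, $M_n(x)=Q_n(x)(x-\theta_n)$ with $K_1\le Q_n\le K_2$, and the errors satisfy Assumption (iii).

Put $\varepsilon_j=2^{-j}$. Divide time into consecutive blocks, the $j$th consisting of a set $D_j$ of $\varepsilon_j^{-10}$ instants followed by a single instant $k_j$. Let $\Theta$ be the convex class of sequences such that, for every $j$,

$$|\theta_{k_j}|\le1,\qquad\max_{n\in D_j}|\theta_n|\le\varepsilon_j,\qquad\frac1{\#D_j}\sum_{n\in D_j}(\theta_n-\varepsilon_j^2\theta_{k_j})^2\le\varepsilon_j^5. \tag{3.1}$$

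**THEOREM 3.4.** *Let $K_1<1<K_2$.*

(a) *There is a procedure with $X_n-\theta_n=O(n^{-1/30})$ a.s. for all $\{\theta_n\}\in\Theta$ and all regression functions and errors as above.*

(b) *Let the errors be independent standard normal variables. For every procedure there are $\{\theta_n\}\in\Theta$ and regression functions as above, even with $\sup_x|Q_n(x)-1|\to0$, such that*

$$P\{X_n-\theta_n\to0\ \text{and}\ V_n=O(1)\}=0.$$

PROOF. Within block $j$ we write $\varepsilon=\varepsilon_j$.

(a) On $D_j$ start from $0$ and use the recursion $X'=[X_n-\varepsilon^5y_n]_\varepsilon$ for the next level. Let $X_{k_j}$ be $\varepsilon^{-2}$ times the average of the levels used on $D_j$. Put $\vartheta=\varepsilon^2\theta_{k_j}$. For every $x$,

$$2(x-\vartheta)M_n(x)\ge K_1(x-\vartheta)^2-K_2(\theta_n-\vartheta)^2.$$

Hence

$$E(X'-\vartheta)^2\le(1-K_1\varepsilon^5)E(X_n-\vartheta)^2+K_2\varepsilon^5(\theta_n-\vartheta)^2+C\varepsilon^{10}.$$

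Summing over $D_j$ and using (3.1), we find that the average of $E(X_n-\vartheta)^2$ over $D_j$ is at most $C\varepsilon^5$. Therefore $E(X_{k_j}-\theta_{k_j})^2\le C\varepsilon_j$, and so $\sum_j\varepsilon_j^{-2/3}(X_{k_j}-\theta_{k_j})^2<\infty$ a.s. On $D_j$ the error is at most $2\varepsilon_j$. Since $k_j=O(\varepsilon_j^{-10})$, assertion (a) follows.

(b) Choose independent fair signs $\zeta_j=\pm1$ and put $\theta_{k_j}=\zeta_j$, $M_{k_j}(x)=x-\zeta_j$. Mark each $n\in D_j$ independently with probability $\varepsilon^3/8$. At a marked instant put $\theta_n=-\varepsilon$ and $M_n(x)=x+\varepsilon$. At an unmarked instant put

$$\theta_n=\varepsilon^2\zeta_j,\qquad M_n(x)=x-\frac{\varepsilon\zeta_j}{1+\varepsilon\zeta_j}(x+\varepsilon)^+.$$

Then $(1+\varepsilon)^{-1}\le Q_n\le(1-\varepsilon)^{-1}$. In the finitely many blocks where this interval is not contained in $[K_1,K_2]$, put $\theta_n=0$ and $M_n(x)=x$ instead.

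Condition (3.1) holds if the number of marks in $D_j$ is at most twice its mean. By Chebyshev's inequality this fails with probability at most $8\varepsilon_j^7$. So $\{\theta_n\}\in\Theta$ with positive probability.

Call $n\in D_j$ *fatal* if $X_n>\varepsilon$, or if $n$ is marked and $X_n>-\varepsilon$. A fatal instant is an overshoot. Condition on the earlier blocks and on the randomization. Record the marks and observations in $D_j$ up to the first fatal instant, omitting the observation at that instant.

Compare the law of this record for $\zeta_j=\pm1$ with its law when $\zeta_j$ is replaced by $0$. The mean of a recorded observation changes only if $-\varepsilon<X_n\le\varepsilon$, and then by at most $4\varepsilon^2$. Each instant with $X_n>-\varepsilon$ is fatal with conditional probability at least $\varepsilon^3/8$. So the expected number of such instants in the record is at most $8\varepsilon^{-3}$. The Kullback–Leibler divergence is therefore at most $64\varepsilon$, and by Pinsker's inequality the total variation distance is at most $\sqrt{32\varepsilon}$.

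The two events "no fatal instant and $|X_{k_j}\mp1|<1$" are disjoint and determined by the record. Hence, with conditional probability at least $\frac12-\sqrt{32\varepsilon_j}$, block $j$ contains an overshoot or $|X_{k_j}-\theta_{k_j}|\ge1$. By Lévy's extension of the Borel–Cantelli lemma this happens for infinitely many $j$ a.s. Fubini's theorem then gives a fixed choice of signs and marks, with $\{\theta_n\}\in\Theta$, for which it still happens a.s. ∎

## References

[1] ANBAR, D. *A modified Robbins-Monro procedure approximating the zero of a regression function from below.* Ann. Statist., 5 (1977), 229–234.

[2] APPEL, A. and KOSOY, V. *Regret bounds for robust online decision making.* Conference on Learning Theory, 2025.

[3] BELITSER, E. and SERRA, P. *Online tracking of a predictable drifting parameter of a time series.* arXiv:1306.0325 (2013).

[4] BOUCHERON, S., LUGOSI, G. and MASSART, P. Concentration inequalities. Oxford University Press, 2013.

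[5] CATONI, O. *Challenging the empirical mean and empirical variance: a deviation study.* Ann. Inst. H. Poincaré Probab. Statist., 48 (2012), 1148–1185.

[6] DIACONIS, P. and FREEDMAN, D. *Asymptotics of graphical projection pursuit.* Ann. Statist., 12 (1984), 793–815.

[7] DUPAČ, V. *A dynamic stochastic approximation method.* Ann. Math. Statist., 36 (1965), 1695–1702.

[8] EICHHORN, B. H. and ZACKS, S. *Sequential search of an optimal dosage, I.* J. Amer. Statist. Assoc., 68 (1973), 594–598.

[9] ISOGAI, E. *A stochastic approximation method approximating the roots of time varying regression functions.* Niigata University, received August 1984.

[10] KHODADADIAN, S. *Stochastic tracking of drifting affine fixed points.* arXiv:2610.25699 (2026).

[11] LIU, S., MOHANTY, S., SCHRAMM, T. and YANG, E. *Testing thresholds for high-dimensional sparse random geometric graphs.* ACM Symposium on Theory of Computing, 2022.

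[12] MORADIPARI, A., AMANI, S., ALIZADEH, M. and THRAMPOULIDIS, C. *Safe linear Thompson sampling with side information.* IEEE Trans. Signal Process., 69 (2021), 3755–3767.

[13] NELSON, E. *The free Markoff field.* J. Funct. Anal., 12 (1973), 211–227.

[14] RUPPERT, D. *A new dynamic stochastic approximation procedure.* Ann. Statist., 7 (1979), 1179–1195.

[15] VOVK, V., TAKEMURA, A. and SHAFER, G. *Defensive forecasting.* Artificial Intelligence and Statistics, 2005.

[16] WU, C. and SANTHANAM, N. *Prediction with finitely many errors almost surely.* Proc. Mach. Learn. Res., 130 (2021), 3223–3231.

[17] YANG, Y. and BARRON, A. *Information-theoretic determination of minimax rates of convergence.* Ann. Statist., 27 (1999), 1564–1599.
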